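# A Memory–Query Lower Bound for Properly Learning Unions of Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory a deterministic learner needs to properly learn unions of $k$ axis-parallel rectangles over $[0,n-1]^d$ from equivalence queries alone. For two rectangles in the plane, Chen and Ameur showed that $O(\log^2 n)$ queries, and hence polylogarithmic memory, suffice. For every $k$, a learner with $2n^d$ bits needs at most $n^d+1$ queries.

We prove that for fixed $d\ge2$ and $\varepsilon>0$, and for $k$ between a large constant and a small power of $n$, a learner with $n^{d-\varepsilon}$ bits needs $n^{\Omega(k)}$ queries. Exhaustive search matches this up to the constant in the exponent. Likewise, properly learning $k$-term DNF on $d$ variables with $2^{(1-\varepsilon)d}$ bits takes $2^{\Theta(kd)}$ queries, for $k$ between a large constant and a small power of $2^d$.

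## 1 Introduction

In Angluin's model of on-line learning [3], a teacher holds a target $C$ from a class $\mathcal C$ of subsets of a finite domain. A learner tries to identify it in rounds $t=0,1,2,\dots$

(i) The learner names a hypothesis $H$. It is *proper* if $H$ always belongs to $\mathcal C$.

(ii) If $H=C$, the process ends. Otherwise the teacher returns a *counterexample* (CE) of its choice from $H\triangle C$.

We also charge the learner for what it remembers.

(iii) A learner *uses $S$ bits* if between rounds it is in one of at most $2^S$ states, starting from a fixed one. Its hypothesis is an arbitrary function of $t$ and the state. Its next state is an arbitrary function of $t$, the state and the CE. Thus learners are deterministic, and computation and the round counter are free.

(iv) $LC_S(\mathcal C)$ is the least worst-case number of queries of a proper learner for $\mathcal C$ that uses $S$ bits.

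Write $[i,j]=\{i,\dots,j\}$ and $\log=\log_2$. Let $\mathrm{UNION}^d_{n,k}$ be the class of unions of at most $k$ axis-parallel rectangles in $[0,n-1]^d$. For $n=2$ this is the class of $k$-term DNF formulas on $d$ variables.

Chen and Ameur [9] properly learn $\mathrm{UNION}^2_{n,2}$ with $O(\log^2n)$ queries. Their algorithm needs only $O(\log^3n)$ bits even if it keeps every CE. We ask what a learner with little memory can do when there are more rectangles.

There are two trivial learners. The first records all CEs in a table and proposes any consistent concept. It uses $2n^d$ bits and at most $n^d+1$ queries. The second ignores the CEs and tries all of the at most $n^{2dk}$ concepts.

We show that with polynomially less memory than the first learner, one needs a fixed power of the queries of the second. For each $\varepsilon\in(0,1/2]$, Theorem 4.6 gives positive constants $c,\delta,k_0$ such that

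$$LC_{n^{d-\varepsilon}}(\mathrm{UNION}^d_{n,k})\ge n^{ck}\qquad(d\ge2\text{ fixed},\ n\text{ large},\ k_0\le k\le n^\delta),$$

$$LC_{2^{(1-\varepsilon)d}}(\mathrm{UNION}^d_{2,k})\ge 2^{ckd}\qquad(d\text{ large},\ k_0\le k\le 2^{\delta d}).$$

In the first bound the constants also depend on $d$. For example, take $\lfloor n^\delta\rfloor$ rectangles in the plane, with $n$ large. Cutting the memory from $2n^2$ to $n^{1.99}$ bits raises the number of queries from at most $n^2+1$ to more than $2^{n^\delta}$.

Properness is essential here. The halving algorithm, whose hypotheses are unrestricted, makes $O(dk\log n)$ queries and only has to store their CEs. Our constant $k_0$ is large, and the theorem makes no claim about $k=2$.

The proof uses a random sample that no concept fits, and tracks the weight of the targets that can lead the learner to its current state. Under a nonnegative weighting, some example of such a sample contradicts at least an $n^{-d}$ fraction of the weight. This is too large a loss per query. We therefore use signed weights. With them a CE removes almost no weight, and with too little memory the learner cannot isolate the targets of negative weight.

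Section 2 reviews earlier work. Section 3 embeds a system of overlapping words into unions of rectangles. Section 4 constructs the signed weights and proves the lower bound. Section 5 lists three open problems.

## 2 Previous Results

Chen and Maass [10] properly learn one rectangle with $O(d^2\log n)$ queries. Ameur [2] achieves the same bound with a $2d$-space bounded algorithm. The case of two rectangles was raised by Maass and Turán [16] and treated in [9]. With larger hypothesis classes, unions of $k$ rectangles in fixed dimension are learnable in time polynomial in $k$ and $\log n$ [8].

A learner that stores $s$ examples and its hypothesis uses $O((s+k)d\log n)$ bits. Our bound therefore also applies when space is measured in stored examples.

For proper learning of DNF, Angluin [4] proved a superpolynomial lower bound on the number of queries. Hellerstein, Kletenik, Sellie and Servedio [14] proved tradeoffs between the number of queries and their size. Balcázar, Castro, Guijarro and Simon [5] related query complexity to samples that no hypothesis fits. These lower bounds allow unlimited memory, so they cannot exceed the size of the domain plus one.

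Memory lower bounds are known in other models, such as learning parities from random examples [18] and convex feasibility with a separation oracle [21]. We know of no earlier memory–query lower bound for rectangles or DNF in the model above.

Our signed weights form a *pseudo-measure* in the sense of de Rezende, Potechin and Risse [12], who built on pseudo-calibration [6]. The closest work in technique is by de Rezende, Engström, Ghannane and Risse [11]. They show that the clique pseudo-measure of a random graph behaves well on any prescribed family of $\exp(n^{2-\delta})$ sets. They deduce bounds $n^{\Omega(D)}$, with $D\le2\log n$, on the length of tree-like semantic proofs.

Lemma 4.4 is a statement of the same kind for a different random object. It allows exponentially small error, and families of $\exp(n^{d-\varepsilon})$ sets in every fixed dimension. We prove it directly, using these known ideas:

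- parity constraints on expanders [20] and closures of vertex sets [1];
- pointers into tables [19];
- decomposition into spread sets [13], in particular its use for nonnegativity by Kothari, Meka and Raghavendra [15].

Only two results are used without proof.

**Expanders [7].** There are an even constant $\Delta\ge4$ and a constant $g_0$ with the following property. For each $g\ge g_0$ there is a $\Delta$-regular graph on $g$ vertices in which at least $3|U|$ edges leave every vertex set $U$ with $|U|\le g/2$.

**Hypercontractivity [17, Theorem 9.21].** If $f$ is a multilinear polynomial of degree at most $j$ in independent uniform signs and $q\ge2$, then $(\mathbb E|f|^q)^{1/q}\le(q-1)^{j/2}(\mathbb Ef^2)^{1/2}$.

## 3 Structural Properties of $\mathrm{UNION}^d_{n,k}$

Let $g\ge g_0$ be a multiple of 4, let $r\ge2$, and let $\Sigma$ be an alphabet of size $B\ge2$. Fix an expander $G$ as above, with vertex set $V$ of size $g$. Orient it along an Euler tour, so that each vertex has $\Delta/2$ incoming and $\Delta/2$ outgoing edges.

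Replace each edge $u\to v$ by a path $u=z_0,z_1,\dots,z_r=v$. We call the vertices of the new graph *nodes* and its edges *links*. The words "vertex" and "edge" are reserved for $G$. The link $\{z_{t-1},z_t\}$ has *position* $t$. Let $M$ be the number of nodes. Nodes and links together number at most $\Delta rg$.

Let $\Theta=(\Sigma^r)^V$, so that $\theta\in\Theta$ gives each vertex $v$ a word $\theta_v$. On the path above, node $z_t$ receives the word $\sigma_{z_t}(\theta)$ made of the first $t$ symbols of $\theta_v$ and the last $r-t$ symbols of $\theta_u$. The words at the two ends of a link $\ell$ agree outside its position. Their common part is denoted $\pi_\ell(\theta)\in\Sigma^{r-1}$. We call this the *word system* with parameters $(g,r,B)$.

**Lemma 3.1.** *Suppose each node $z$ is given a word $\omega_z\in\Sigma^r$, and the words at the ends of each link agree outside its position. Then there is $\theta\in\Theta$ with $\omega_z=\sigma_z(\theta)$ for all $z$.*

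**Proof.** Put $\theta_v=\omega_v$. Along the path of an edge, the $t$-th symbol can change only across the $t$-th link. □

We say that a class $\mathcal C$ *encodes* the word system if there are concepts $C_\theta\in\mathcal C$ for $\theta\in\Theta$, and labelled examples $x(z,\omega)$ for nodes $z$ and words $\omega\in\Sigma^r$, with two properties.

- **(E1)** $C_\theta$ misclassifies $x(z,\omega)$ only if $\sigma_z(\theta)=\omega$.
- **(E2)** If $H\in\mathcal C$ and $\bigcap_\theta C_\theta\subseteq H\subseteq\bigcup_\theta C_\theta$, then there is $\theta^*$ such that $H$ misclassifies $x(z,\sigma_z(\theta^*))$ for every node $z$.

We first obtain an encoding in fixed dimension. The main step is to force five rectangles to leave a slit open.

Let $d\ge2$, $m=\lfloor k/(5d)\rfloor\ge1$, $N\ge5d$ and $n\ge11(m+1)N$. Put $L=11m$. On each axis mark $11(m+1)$ consecutive intervals of $N$ points, numbered $-3,\dots,L+7$. A *cell* is a product of $d$ such intervals. A point of a cell is specified by its *offsets* in $[1,N]^d$.

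For each $j\in[1,d]$ and $i\in[1,m]$ we build a *gadget* $(j,i)$ from rectangles $R_1,\dots,R_5$. Within this gadget, column $x$ means interval $11(i-1)+x$ of axis $j$. Row $y$ means interval $y$ of axis $j+1$, or of axis 1 if $j=d$. On all other axes the five rectangles occupy intervals $1,\dots,L$, and "the cell $(x,y)$" uses interval 1.

Each rectangle varies inside a *hull*, whose columns and rows are as follows.

| | columns | rows | first, second moving side | corner cell | anchor cell | joint with next rectangle |
|---|---|---|---|---|---|---|
| $R_1$ | $[3,5]$ | $[1,L+2]$ | right, top | $(5,L+2)$ | $(4,L+1)$ | $(3,L+2)$ |
| $R_2$ | $[1,3]$ | $[L+2,L+6]$ | bottom, left | $(1,L+2)$ | $(2,L+3)$ | $(1,L+6)$ |
| $R_3$ | $[1,7]$ | $[L+4,L+6]$ | top, right | $(7,L+6)$ | $(5,L+5)$ | $(7,L+4)$ |
| $R_4$ | $[7,9]$ | $[-2,L+4]$ | top, right | $(9,L+4)$ | $(8,-2)$ | $(9,-1)$ |
| $R_5$ | $[5,10]$ | $[-1,L]$ | bottom, left | $(5,-1)$ | $(10,0)$ | none |

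A moving side varies within the outermost column or row of the hull on that side. All other sides coincide with those of the hull. Number the $N$ coordinates of this column or row from the inside outward, and call this number the *depth*. The side has *extent* $e\in[0,N]$ if the rectangle reaches exactly the depths $1,\dots,e$.

For $a\in[1,N]^m$ define a concept $C(a)$ as follows. In gadget $(j,i)$, the first and second moving sides of $R_1$ have extents $a_i-1$ and $N-a_i$. Those of $R_2,\dots,R_5$ have extents $a_i$ and $N-a_i$. To reach exactly $k$ rectangles, add $k-5dm$ fixed single points on the diagonal of the cell with all interval numbers $-2$.

Fix a point in each anchor cell, called the *anchor*. Each added point is its own hull and anchor. All $k$ anchors lie in every $C(a)$. We need two facts.

- **(F1)** The anchor and corner cells of a rectangle meet no other hull. The same holds for the cells $(5,L+1)$ and $(4,L+2)$ of $R_1$. A joint meets only the hulls of its two rectangles.
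- **(F2)** On every axis-parallel ray from an anchor, the first point outside the anchor's hull lies in no hull.

Within one gadget both facts can be read from the table. The cells to check for (F2) are:

- $R_1$: $(2,L+1),(6,L+1),(4,0),(4,L+3)$;
- $R_2$: $(0,L+3),(4,L+3),(2,L+1),(2,L+7)$;
- $R_3$: $(0,L+5),(8,L+5),(5,L+3),(5,L+7)$;
- $R_4$: $(6,-2),(10,-2),(8,-3),(8,L+5)$;
- $R_5$: $(4,0),(11,0),(10,-2),(10,L+1)$.

All cells named so far in gadget $(j,i)$ have their column in $[0,11]$, so they avoid the gadgets $(j,i')$ with $i'\ne i$. They have their row outside $[1,L]$, so they avoid the gadgets $(j',i')$ with $j'\ne j$. A ray along a third axis exits into a cell with two interval numbers outside $[1,L]$, and no gadget meets such a cell. Finally, the added points lie in none of these cells, and their neighbours lie in no hull.

The *window* $(i_1,\dots,i_d)\in[1,m]^d$ is the cell with interval number $11(i_j-1)+5$ on axis $j$. It meets only the hulls of $R_1$ and $R_5$ in the gadgets $(j,i_j)$. In $C(a)$ these two rectangles cover the points of the window whose $j$-th offset is, respectively, below and above $a_{i_j}$. Hence $C(a)$ misses exactly one point of the window, the one with offsets $(a_{i_1},\dots,a_{i_d})$.

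**Lemma 3.2.** *Let $H\in\mathrm{UNION}^d_{n,k}$ satisfy $\bigcap_aC(a)\subseteq H\subseteq\bigcup_aC(a)$. Then there are numbers $b_{j,i}\in[1,N]$ such that, in every window $(i_1,\dots,i_d)$, $H$ misses the point with offsets $(b_{1,i_1},\dots,b_{d,i_d})$.*

**Proof.** $H$ contains all $k$ anchors. By (F2), a rectangle of $H$ that contains an anchor lies in that anchor's hull. By (F1) it contains no other anchor. So $H$ consists of exactly one rectangle for each hull, and this rectangle contains the hull's anchor.

Fix a gadget $(j,i)$. Let $e_h,f_h$ be the extents of the first and second moving sides of its $h$-th rectangle in $H$. We claim that

$$e_1+f_1\le N-1,\qquad e_h+f_h\le N\quad(2\le h\le5).$$

If $e_h,f_h\ge1$, then $H$ contains a point of the corner cell with depths $e_h$ and $f_h$. This point lies in some $C(a)$, hence by (F1) in its rectangle $R_h$. This gives the inequality.

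If an extent is zero, only $h=1$ needs an argument. By (F1), no $C(a)$ contains a point of depth $N$ in the cell $(5,L+1)$ or $(4,L+2)$. These cells are in line with the anchor, so $e_1,f_1\le N-1$. The claim follows.

Next we show that $f_h+e_{h+1}\ge N$ for $1\le h\le4$. For each $s\in[1,N]$, the joint contains a point of depth $s$ for the second side of $R_h$ and depth $N+1-s$ for the first side of $R_{h+1}$. In $C(a)$ these sides have extents $N-a_i$ and $a_i$, and no other moving side meets the joint. So every such point lies in every $C(a)$, and hence in $H$. If $f_h+e_{h+1}<N$, then by (F1) $H$ would miss the point with $s=f_h+1$.

Subtracting, $e_1+f_5\le(5N-1)-4N=N-1$. Thus some offset $b_{j,i}$ of column 5 is reached by neither the first nor the fifth rectangle. These offsets have the required property. □

**Lemma 3.3.** *In the setting above, suppose $r=d\rho$ for an integer $\rho$, $N=B^\rho$, and $m\ge dM$. Then $\mathrm{UNION}^d_{n,k}$ encodes the word system.*

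**Proof.** Identify $\Sigma^\rho$ with $[1,N]$, and cut each word $\omega$ into parts $\omega^1,\dots,\omega^d\in[1,N]$. Choose distinct indices $i(z,j)\in[1,m]$ for all nodes $z$ and all $j\in[1,d]$. Define $a(\theta)$ by $a_{i(z,j)}(\theta)=\sigma_z(\theta)^j$, with unused entries equal to 1. Put $C_\theta=C(a(\theta))$.

Let $x(z,\omega)$ be the point with offsets $(\omega^1,\dots,\omega^d)$ in the window $(i(z,1),\dots,i(z,d))$, labelled positive. Then (E1) holds.

Let $H$ be as in (E2), and take the numbers $b_{j,i}$ from Lemma 3.2. Every point missed by $H$ is missed by some $C_\theta$. So for each window there is a $\theta$ with $b_{j,i_j}=a_{i_j}(\theta)$ for all $j$. The window $(i,\dots,i)$ shows that $b_{j,i}$ does not depend on $j$. Call it $b_i$, and define $\omega_z$ by $\omega_z^j=b_{i(z,j)}$.

For a link $\{z,z'\}$ and $j\in[1,d]$, consider the window $(i(z,j),i(z',j),\dots,i(z',j))$. It gives a single $\theta$ with $\omega_z^j=\sigma_z(\theta)^j$ and $\omega_{z'}^j=\sigma_{z'}(\theta)^j$. As this holds for each $j$, the words $\omega_z,\omega_{z'}$ agree outside the position of the link.

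By Lemma 3.1 there is $\theta^*$ with $\omega_z=\sigma_z(\theta^*)$ for all $z$. By Lemma 3.2, $H$ misses every $x(z,\omega_z)$. □

**Lemma 3.4.** *Suppose $B=\binom{2\beta}{\beta}$, $k\ge\Delta rg$ and $d\ge2\beta r+16\log k$. Then $\mathrm{UNION}^d_{2,k}$ encodes the word system.*

**Proof.** View points as subsets of $[1,d]$. Set aside $r$ disjoint groups of $2\beta$ coordinates. Identify symbols with $\beta$-element subsets of a group, so that a word becomes a set with $\beta$ elements in each group.

Among the remaining coordinates choose $k$ sets, called *tags*, such that the intersection of two tags is never contained in a third. Random sets work, because $k^3(7/8)^{16\log k}<1$. In particular no tag contains another.

Take $k$ objects $o$: the nodes, the links, and as many dummies as needed. Give each its own tag $\tau_o$. Define $A_o(\theta)$ as follows.

- For a node, $A_z(\theta)=\tau_z\cup\sigma_z(\theta)$.
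- For a link $\ell$ with position $t$, take $\tau_\ell$ and add, in each group other than the $t$-th, the complement of the symbol shared by the ends of $\ell$.
- For a dummy, $A_o(\theta)=\tau_o$.

Let $C_\theta$ be the union of the $k$ terms $\{x:x\subseteq A_o(\theta)\}$. Let $x(z,\omega)=\tau_z\cup\omega$, labelled negative. If it lies in $C_\theta$, its tag forces it to be a subset of $A_z(\theta)$. Then $\omega=\sigma_z(\theta)$, which is (E1).

Let $H$ be as in (E2). It contains every $\tau_o$. A term is closed under unions, so a term of $H$ containing $\tau_o$ has a largest point $A_o$. This point lies in some $C_\theta$, so $\tau_o\subseteq A_o\subseteq A_o(\theta)$. The term therefore contains no other tag, and $H$ has exactly one term for each object. Each $A_o$ has at most $\beta$ elements in each group.

Let $z$ be an end of a link $\ell$ with position $t$, and let $i$ be a coordinate in a group other than the $t$-th. The point $(\tau_z\cap\tau_\ell)\cup\{i\}$ lies in every $C_\theta$, hence in $H$. Only the terms of $z$ and $\ell$ can contain it, so $i\in A_z\cup A_\ell$. Thus $A_z$ and $A_\ell$ split each such group into complementary halves.

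Every node lies on links of two different positions. Hence $A_z=\tau_z\cup\omega_z$ for a word $\omega_z$, and these words satisfy the hypothesis of Lemma 3.1. Since $H$ contains each $A_z$, (E2) follows. □

## 4 Learning $\mathrm{UNION}^d_{n,k}$ with Bounded Memory

Fix a word system and put $\gamma=1/(4(\Delta+1)^2)$. Until Theorem 4.6, let $K$ and $q\ge2$ be real numbers with

$$K^{\gamma/4}\ge3(g+1)2^{\Delta r},\qquad \sqrt K\ge1+\ln|\Theta|,\qquad 4K^4q\le B^{r-1}.\tag{1}$$

Put $\eta=K^{-\gamma g/4}$.

Give each link $\ell$ an independent, uniformly random *table* $y_\ell:\Sigma^{r-1}\to\{\pm1\}$. Let $\kappa_z=-1$ for one fixed node and $\kappa_z=1$ for all others. Define

$$\chi_z(\theta)=\kappa_z\prod_{\ell\ni z}y_\ell(\pi_\ell(\theta)).$$

This sign depends on $\theta$ only through $\sigma_z(\theta)$. The product of all the $\chi_z(\theta)$ is $-1$. So for every $\theta$ some node has $\chi_z(\theta)=-1$.

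For a set $A$ of nodes put $\chi_A=\prod_{z\in A}\chi_z$. Up to a fixed sign, this is the product of $y_\ell(\pi_\ell(\theta))$ over the *boundary links* of $A$, those with exactly one end in $A$.

The *block* of a vertex $u$ consists of $u$ and the inner nodes of its outgoing edges. The blocks partition the nodes, and each has at most $\Delta r$ nodes. Let $\operatorname{supp}A$ be the set of vertices whose blocks meet $A$. A link *touches* $W\subseteq V$ if one of its ends lies in the block of a vertex of $W$. Our signed weights are

$$w(\theta)=\sum_{|\operatorname{supp}A|\le g/2}\chi_A(\theta),\qquad \mu(X)=\frac1{|\Theta|}\sum_{\theta\in X}w(\theta)\quad(X\subseteq\Theta).$$

Note that $|w(\theta)|\le2^M$.

Call $W\subseteq V$ *closed* if every $U\subseteq V\setminus W$ with $|U|\le g/2$ is joined to $V\setminus(W\cup U)$ by at least $|U|$ edges. The empty set is closed. Let $\varphi(W)$ be $|W|$ plus the number of edges between $W$ and $V\setminus W$. Orientation is ignored in both definitions.

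**Lemma 4.1.** *(a) Every $W_0\subseteq V$ lies in a closed set $W$ with $\varphi(W)\le\varphi(W_0)$.*

*(b) Let $W$ be closed, and let $U=\operatorname{supp}A\setminus W$ have size at most $g/2$. Then $A$ has at least $|U|/(4\Delta)$ boundary links that do not touch $W$ and lie on pairwise vertex-disjoint edges of $G$.*

**Proof.** (a) Suppose $U$ shows that the current set $W$ is not closed. Fewer than $|U|$ edges join $U$ to $V\setminus(W\cup U)$, so more than $2|U|$ join it to $W$. Adding $U$ to $W$ therefore decreases $\varphi$. Repeat until $W$ is closed.

(b) Let $U_0=U\cap A$. At least $|U_0|$ edges join $U_0$ to $V\setminus(W\cup U_0)$. Each has exactly one endpoint in $A$ and none in $W$. So its path contains a boundary link that does not touch $W$.

For $u\in U\setminus U_0$, an outgoing edge of $u$ has an inner node in $A$, while $u\notin A$. This edge contains a boundary link inside the block of $u$. Different vertices $u$ give different edges.

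One of the two families has at least $|U|/2$ edges. Each edge meets fewer than $2\Delta$ edges, itself included, so a greedy choice finishes the proof. □

For $I\subseteq V$, call $Y\subseteq\Theta$ *spread outside $I$* if, for every nonempty $J\subseteq V\setminus I$ and every $\xi\in(\Sigma^r)^J$,

$$|\{\theta\in Y:\theta_J=\xi\}|\le(K/B^r)^{|J|}\,|Y|.$$

Both $\Theta$ and the empty set are spread outside every $I$.

**Lemma 4.2.** *Let $I\subseteq V$. Every $X\subseteq\Theta$ can be partitioned into a set spread outside $I$ and sets $X_J$, for $\emptyset\ne J\subseteq V\setminus I$, such that $\{\theta_J:\theta\in X_J\}$ is at most a $K^{-|J|/2}$ fraction of $(\Sigma^r)^J$. Parts may be empty.*

**Proof.** While the remainder is not spread, take the first violating pair $(J,\xi)$ in a fixed order. Move all remaining $\theta$ with $\theta_J=\xi$ to $X_J$.

A step that uses $J$ removes more than a fraction $p=(K/B^r)^{|J|}\le1$ of the remainder. So $J$ is used at most $1+p^{-1}\ln|\Theta|\le\sqrt K/p$ times. Dividing by $B^{r|J|}$ gives $K^{1/2-|J|}\le K^{-|J|/2}$. □

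Write $\Gamma(I)$ for $I$ together with its neighbours in $G$.

**Lemma 4.3.** *Let $W\supseteq\Gamma(I)$ be closed, and let $U=\operatorname{supp}A\setminus W$ satisfy $1\le|U|\le g/2$. Let $Y\subseteq Y^*\subseteq\Theta$ be determined by the tables of the links touching $W$, with $Y^*$ spread outside $I$. Then with probability at least $1-2^{-q}$,*

$$\Big|\sum_{\theta\in Y}\chi_A(\theta)\Big|\le|Y^*|\,K^{-|U|/(4\Delta)}.$$

**Proof.** Take links $\ell_1,\dots,\ell_j$ from Lemma 4.1(b), and condition on the tables of all other links. This fixes $Y$ and $Y^*$, and we may assume $Y^*\neq\emptyset$.

The $j$ underlying edges have $2j$ distinct endpoints. None lies in $I$. Otherwise both endpoints of that edge would be in $W$, and its link would touch $W$.

Given $p_1,\dots,p_j\in\Sigma^{r-1}$, exactly $B^{2rj-(r-1)j}$ assignments of words to these endpoints give $\pi_{\ell_i}=p_i$ for all $i$. By spreadness and (1), the number of $\theta\in Y^*$ with these values is at most

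$$|Y^*|(K^2/B^{r-1})^j\le|Y^*|(4qK^2)^{-j}.$$

The sum in the lemma is therefore a multilinear polynomial

$$f=\sum_{p_1,\dots,p_j}a_{p_1\dots p_j}\,y_{\ell_1}(p_1)\cdots y_{\ell_j}(p_j)$$

with $\max|a_p|\le|Y^*|(4qK^2)^{-j}$ and $\sum|a_p|\le|Y^*|$. Hence $\mathbb Ef^2=\sum a_p^2\le|Y^*|^2(4qK^2)^{-j}$.

Hypercontractivity gives $(\mathbb E|f|^q)^{1/q}\le|Y^*|(2K)^{-j}$. By Markov's inequality, $|f|>|Y^*|K^{-j}$ has probability at most $2^{-qj}\le2^{-q}$. Finally, $j\ge|U|/(4\Delta)$. □

The next lemma says that, on a set chosen in advance, $\mu$ behaves like a nonnegative measure concentrated where all the $\chi_z$ equal 1, although no such $\theta$ exists.

**Lemma 4.4.** *For every fixed $X\subseteq\Theta$, the following hold together with probability at least $1-K^g2^{-q}$.*

*(a) $\mu(\Theta)\ge1/2$.*

*(b) If some $\chi_z$ equals $-1$ throughout $X$, then $\mu(X)\le\eta$.*

*(c) $\mu(X)\ge-\eta$.*

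**Proof.** At most $(g2^{\Delta r})^u$ node sets have a support of size $u$. Together with (1) and $\gamma/2\le1/(16\Delta)$, this gives

$$\sum_{A\ne\emptyset}K^{-|\operatorname{supp}A|/(4\Delta)}\le\sum_{u\ge1}3^{-u}=\frac12,\qquad K^{-g/(16\Delta)}\le\eta^2,\qquad 4(g+1)^g2^M\le\frac1\eta.\tag{2}$$

For $W\subseteq V$ with $|W|\le g/4$, let $P_W$ be the product of $1+\chi_z$ over all nodes in the blocks of $W$. Define

$$\mathrm{Low}(W)=\{A:\ \operatorname{supp}A\cap W=\emptyset,\ 1\le|\operatorname{supp}A|\le g/4\},$$

$$\mathrm{High}(W)=\{A:\ |\operatorname{supp}A|\le g/2,\ |\operatorname{supp}A\setminus W|>g/4\}.$$

If $|\operatorname{supp}A\setminus W|\le g/4$, then $A$ occurs in $w$ whatever its part inside the blocks of $W$ is. Therefore

$$w=P_W\Big(1+\sum_{A\in\mathrm{Low}(W)}\chi_A\Big)+\sum_{A\in\mathrm{High}(W)}\chi_A.\tag{3}$$

*Parts (a) and (b).* Apply Lemma 4.3 with $W=I=\emptyset$, $Y^*=\Theta$ and $Y\in\{\Theta,X\}$ to every nonempty $A$ occurring in $w$. If all these estimates hold, the first inequality of (2) gives (a).

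For (b), use (3) with $W=\{u\}$, where the block of $u$ contains $z$. Then $P_W=0$ on $X$. Each $A\in\mathrm{High}(W)$ has support larger than $g/4$, so it contributes at most $\eta^2$ to $\mu(X)$. Hence $\mu(X)\le2^M\eta^2\le\eta$.

*Part (c): a partition of $X$.* Consider sequences $\alpha=(J_1,\dots,J_t)$ of pairwise disjoint nonempty subsets of $V$. There are at most $(g+1)^g$ of them. Let $I_\alpha=J_1\cup\dots\cup J_t$, and write $\alpha J$ for $\alpha$ followed by $J$.

Set $W_\emptyset=\emptyset$. Obtain $W_{\alpha J}$ by applying Lemma 4.1(a) to $W_\alpha\cup\Gamma(J)$. These closed sets do not depend on the tables, and $W_\alpha\supseteq\Gamma(I_\alpha)$. Adding one vertex raises $\varphi$ by at most $\Delta+1$, so

$$|W_\alpha|\le\varphi(W_\alpha)\le(\Delta+1)^2|I_\alpha|.$$

Call $\alpha$ *short* if $|I_\alpha|\le\gamma g$, and *long* otherwise. For short $\alpha$ we have $|W_\alpha|\le g/4$.

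Start with $X_\emptyset=X$. If $\alpha$ is long, leave $X_\alpha$ as it is. If $\alpha$ is short, first remove

$$Z_\alpha=\{\theta\in X_\alpha:P_{W_\alpha}(\theta)=0\}.$$

Then apply Lemma 4.2 with $I=I_\alpha$ to the rest. This gives a set $Y_\alpha$ spread outside $I_\alpha$ and sets $X_{\alpha J}$, on which we recurse.

In the end $X$ is partitioned into sets $Z_\alpha,Y_\alpha$ with $\alpha$ short and sets $X_\alpha$ with $\alpha$ long. By induction, $Z_\alpha$, $Y_\alpha$ and all $X_{\alpha J}$ are determined by the tables of the links touching $W_\alpha$.

*Short sequences.* Apply Lemma 4.3 with $W=W_\alpha$ and $I=I_\alpha$ in two ways:

- with $Y=Z_\alpha$ and $Y^*=\Theta$, for all $A\in\mathrm{High}(W_\alpha)$;
- with $Y=Y^*=Y_\alpha$, for all $A\in\mathrm{Low}(W_\alpha)\cup\mathrm{High}(W_\alpha)$.

Suppose these estimates hold. The first term of (3) vanishes on $Z_\alpha$. On $Y_\alpha$ every factor of $P_{W_\alpha}$ equals 2, so $P_{W_\alpha}$ is a positive constant there. By (2),

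$$\sum_{\theta\in Y_\alpha}\Big(1+\sum_{A\in\mathrm{Low}(W_\alpha)}\chi_A(\theta)\Big)\ge\frac{|Y_\alpha|}2\ge0.$$

So only the last sum of (3) can contribute negatively, and $\mu(Z_\alpha)+\mu(Y_\alpha)\ge-2\cdot2^M\eta^2$.

*Long sequences.* The set $X_\alpha$ lies in $X_{(J_1,\dots,J_i)}$ for every $i$, and the sets $J_i$ are disjoint. Lemma 4.2 therefore gives

$$|X_\alpha|/|\Theta|\le\prod_iK^{-|J_i|/2}\le K^{-\gamma g/2}=\eta^2.$$

Hence $\mu(X_\alpha)\ge-2^M\eta^2$.

Summing over all sequences gives $\mu(X)\ge-2(g+1)^g2^M\eta^2\ge-\eta$. In total we used Lemma 4.3 at most $4(g+1)^g2^M\le K^g$ times, so a union bound completes the proof. □

**Lemma 4.5.** *Let $\mathcal C$ be a class over a domain of $D$ points that encodes the word system. Suppose (1) holds with $q=S+\log D+2g\log K+2$. Then $LC_S(\mathcal C)\ge1/(4\eta)\ge K^{\gamma g/8}$.*

**Proof.** Suppose a proper learner with $S$ bits always succeeds within $T<1/(4\eta)$ queries. Note that $T\le K^g$.

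For a state $s$, let $\Theta_{t,s}$ be the set of $\theta$ for which some legal sequence of $t$ CEs for the target $C_\theta$ leads the learner to $s$. For the initial state, $\Theta_{0,s}=\Theta$. Since the learner never receives $T$ CEs, every $\Theta_{T,s}$ is empty.

Consider a round $t<T$, a state $s$ and a point $x$. Let $H$ be the corresponding hypothesis, and let $s'$ be the state reached on the CE $x$. Put

$$E=\{\theta\in\Theta_{t,s}:C_\theta\text{ agrees with }H\text{ at }x\}.$$

Then $\Theta_{t,s}\setminus E\subseteq\Theta_{t+1,s'}$. Let $F$ be the rest of $\Theta_{t+1,s'}$. By additivity,

$$\mu(\Theta_{t+1,s'})=\mu(\Theta_{t,s})-\mu(E)+\mu(F).\tag{4}$$

Over all triples $(t,s,x)$ there are at most $2K^g2^SD$ sets $E$ and $F$, and none depends on the tables. By the choice of $q$, the conclusions of Lemma 4.4 hold for all of them with probability at least $1/2$. Fix such tables.

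We claim that for every $(t,s)$ some $x$ has $\mu(E)\le\eta$. If $H$ differs from all the $C_\theta$ at one point, take that point. Then $E$ is empty.

Otherwise (E2) supplies $\theta^*$. Choose a node $z$ with $\chi_z(\theta^*)=-1$, and take the point of $x(z,\sigma_z(\theta^*))$. For $\theta\in E$, the concept $C_\theta$ misclassifies this example because $H$ does. By (E1), $\sigma_z(\theta)=\sigma_z(\theta^*)$, so $\chi_z(\theta)=-1$. The claim follows from Lemma 4.4(b).

Start in the initial state and feed the learner these points for $T$ rounds. By (4) and Lemma 4.4(a),(c), the final state $s$ satisfies

$$\mu(\Theta_{T,s})\ge\tfrac12-2\eta T>0.$$

This contradicts $\Theta_{T,s}=\emptyset$. The last inequality of the lemma follows from (1). □

**Theorem 4.6.** *Let $0<\varepsilon\le1/2$.*

*(a) For every $d\ge2$ there are positive constants $c,\delta,k_0,n_0$, with $c=\Omega(\varepsilon^2/d^3)$, such that for $n\ge n_0$ and $k_0\le k\le n^\delta$,*
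$$n^{ck}\le LC_{n^{d-\varepsilon}}(\mathrm{UNION}^d_{n,k})\le n^{2dk}.$$

*(b) There are positive constants $c,\delta,k_0,d_0$, with $c=\Omega(\varepsilon^2)$, such that for $d\ge d_0$ and $k_0\le k\le2^{\delta d}$,*
$$2^{ckd}\le LC_{2^{(1-\varepsilon)d}}(\mathrm{UNION}^d_{2,k})\le2^{2kd}.$$

**Proof.** Exhaustive search gives both upper bounds.

(a) Set

$$\rho=\lceil8/\varepsilon\rceil,\quad r=d\rho,\quad m=\Big\lfloor\frac k{5d}\Big\rfloor,\quad B=\Big\lfloor\Big(\frac n{11(m+1)}\Big)^{1/\rho}\Big\rfloor,\quad K=n^{\varepsilon/8},\quad\delta=\frac{\gamma\varepsilon}{64d}.$$

Let $g$ be the largest multiple of 4 with $d\Delta rg\le m$. For $k_0$ large, $g\ge g_0$ and $g=\Omega(\varepsilon k/d^3)$. For $n$ large, Lemma 3.3 applies with $N=B^\rho$.

We have $g\le n^\delta$, $K^{\gamma/4}\ge n^{2\delta}$ and $\ln|\Theta|\le gd\ln n$. So the first two conditions of (1) hold for large $n$. Moreover $q\le2n^{d-\varepsilon}$ for large $n$, and

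$$B^{r-1}=\Omega\big(n^{(1-\delta)(d-1/\rho)}\big),\qquad(1-\delta)(d-1/\rho)>d-\varepsilon/4.$$

Thus $4K^4q\le8n^{d-\varepsilon/2}\le B^{r-1}$ for large $n$. Lemma 4.5 gives the lower bound $n^{\varepsilon\gamma g/64}\ge n^{ck}$.

(b) Set

$$r=\lceil16/\varepsilon\rceil,\quad\beta=\Big\lfloor\frac{(1-\varepsilon/16)d}{2r}\Big\rfloor,\quad B=\binom{2\beta}\beta,\quad K=2^{\varepsilon d/8},\quad\delta=\frac{\gamma\varepsilon}{64}.$$

Let $g$ be the largest multiple of 4 with $\Delta rg\le k$. For $k_0$ large, $g\ge g_0$ and $g=\Omega(\varepsilon k)$. Lemma 3.4 applies, because $d-2\beta r\ge\varepsilon d/16\ge16\log k$.

We have $g\le2^{\delta d}$, $K^{\gamma/4}=2^{2\delta d}$ and $\ln|\Theta|\le gd$. So the first two conditions of (1) hold for large $d$. From $B\ge4^\beta/(2\beta+1)$ we get, for large $d$,

$$B^{r-1}\ge2^{(1-\varepsilon/16)^2d-O(\log d)}\ge2^{(1-\varepsilon/4)d}.$$

Also $q\le2\cdot2^{(1-\varepsilon)d}$, so $4K^4q\le8\cdot2^{(1-\varepsilon/2)d}\le B^{r-1}$ for large $d$. Lemma 4.5 gives the lower bound $2^{\varepsilon\gamma gd/64}\ge2^{ckd}$. □

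The constant $c$ in part (a) must tend to zero with $\varepsilon$.

**Proposition 4.7.** *For fixed $d$, $k$ and $0<\varepsilon\le1/2$, $LC_{n^{d-\varepsilon}}(\mathrm{UNION}^d_{n,k})=O(n^{d+2\varepsilon k})$.*

**Proof.** Cut each axis into at most $\lceil n/b\rceil$ intervals of length at most $b$. The learner tries in turn every guess of the intervals that contain the $2dk$ endpoints of the target.

A guess divides each axis into at most $5kb$ classes: the single points of the guessed intervals, and the gaps around them. A concept that fits the guess is constant on every product of classes.

The learner keeps a label or a blank for each product, and proposes a concept that fits the guess and the labels. A CE in a blank product fills it. A CE in a filled product refutes the guess, as does the absence of a suitable concept. Each guess thus costs at most $(5kb)^d+1$ queries, and the correct guess is never refuted.

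The memory is $O(b^d+\log n)$ bits, and there are at most $\lceil n/b\rceil^{2dk}$ guesses. Take $b=\lfloor\lambda n^{1-\varepsilon/d}\rfloor$ for a small constant $\lambda>0$. □

## 5 Open Problems

For fixed $d\ge2$ and large fixed $k$, the exponent of $n$ at memory $n^{d-\varepsilon}$ lies between $\Omega(\varepsilon^2k)$ and $O(\varepsilon k)$. Which order is correct?

Our proof needs many rectangles. What is the least $k$ for which a proper learner in the plane with polylogarithmic memory needs $\omega(n^2)$ queries?

Does Theorem 4.6 hold for randomized learners whose state is hidden from the teacher, or for learners whose hypotheses may use $2k$ rectangles?
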